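# Polynomial-Time Inference for Deep Dirichlet Hierarchies with Bounded Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm for approximate posterior inference in a hierarchical Dirichlet process on any given tree, when the data are observed exactly and the concentration parameters are bounded. The depth, the number of children of each node and the number of distinct values are unrestricted. If every concentration is at most $C$, the algorithm estimates the marginal likelihood to relative error $\varepsilon$ and samples the posterior to total variation error $\varepsilon$. It takes time $\exp(O(C^2\log^3 C))\,(n/\varepsilon)^{O(1)}$ on inputs of length $n$, and the exponent of $n$ does not depend on $C$. The result covers the infinitely deep Dirichlet hierarchies of Steinhardt and Ghahramani, conditionally on the paths of the data.

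## 1 Introduction

A hierarchical prior lets related groups of data share statistical strength, and a deeper hierarchy lets them do so at more scales. For discrete data, the standard construction draws the distribution at each node from a Dirichlet process centered at its parent (MacKay and Peto, 1995; Teh et al., 2006). This prior is easy to write down on any tree. It is much less clear whether we can compute with its posterior once the tree is deep.

Steinhardt and Ghahramani (2012) used the martingale property to extend such priors to the infinite trees of the nested Chinese restaurant process (Blei et al., 2010). They found that at a fixed concentration, the parameters of Dirichlet and beta hierarchies approach 0 or 1 extremely quickly. Their sampler for the beta case censors these small values, and so loses its guarantee of convergence. They concluded that this model is probably unsuited to deep trees. Their work raises a basic question: *at a fixed concentration, is accurate inference in a deep hierarchy computationally feasible?*

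Some cases are easy. With $N$ data and $K$ distinct values, the likelihood of each subtree is a polynomial with $N^{O(K)}$ coefficients, which can be computed exactly. On a given tree this handles the beta process, since each feature has $K=2$. With two levels, the formulas of Camerlenghi et al. (2019) can be evaluated by convolution. The difficulty arises when both the depth and $K$ grow.

Many samplers are available, including Chinese restaurant franchise, split-merge, slice and blocked Gibbs samplers (Teh et al., 2006; Wang and Blei, 2012; Amini et al., 2019; Das et al., 2025). Closest to our goal are the perfect sampler of Bacallado et al. (2022) and the exact sampler of Catalano and Del Sole (2025). The latter places a gamma prior on the concentration, which removes the need for latent tables. To our knowledge, no published method has a running time that is proved to be polynomial in $N$, $K$ and the size of the tree together, even when every concentration equals 1.

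We give such a method for every fixed bound on the concentrations. It passes messages up the tree, and it combines three ideas with facts specific to the Dirichlet process.

- We compress each message by sampling, as in particle belief propagation (Ihler and McAllester, 2009; see also Lindsten et al., 2017). We show that a polynomial number of samples gives a *uniform relative* error, so that errors merely add across the tree.
- A node with many children still poses a high-dimensional integral. We condition on a few heavy coordinates and approximate the rest by a product measure, in the spirit of the work of Koehler et al. (2022) on Ising models. For fixed $C$ and $\varepsilon$, only $O((\log\log n)^2)$ coordinates are heavy.
- A grid on even this many coordinates would take superpolynomial time. We integrate over them using a differential equation for the moments, which is the idea of the holonomic gradient method (Nakayama et al., 2011).

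Section 2 states the result. Sections 3 and 4 establish the tools, Section 5 treats a single node, and Section 6 treats the whole tree.

## 2 Model and Main Result

Let $\mathcal T$ be a finite rooted tree, and write $p(v)$ for the parent of $v$. Each node carries a random probability measure

$$\theta_v\mid\theta_{p(v)}\sim \mathrm{DP}(c_v\theta_{p(v)}),$$

where a fixed base measure $G_0$ stands in for the parent of the root. There are $N\ge2$ data. Each is attached to a known node $v$ and is drawn from $\theta_v$. We label the distinct observed values $1,\dots,K$ and call them *symbols*.

Either $G_0$ gives each symbol a known positive rational mass, or $G_0$ is non-atomic. In the second case, the marginal likelihood means the probability of the observed pattern of ties.

The input lists the tree, the rational numbers $c_v$, the base masses and the data, one datum at a time. Its length $n$ is therefore at least $N$ and at least $|\mathcal T|$. As is usual for samplers, we charge unit cost for real arithmetic, for evaluating $\exp$, $\log$ and $\Gamma$, and for drawing uniform and gamma variables. The one step that relies on cancellation, Lemma 4.1, is analyzed in bit operations.

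**Theorem 2.1.** *Let $C\ge2$, and suppose that $0<c_v\le C$ for all $v$. For $\varepsilon\in(0,1/2)$, there is a randomized algorithm running in time*

$$\exp\big(O(C^2\log^3C)\big)\,(n/\varepsilon)^{O(1)}$$

*that does the following.*

1. *With probability at least $1-\varepsilon$, it computes the marginal likelihood within a factor $e^{\pm\varepsilon}$.*
2. *It outputs an array $(\theta_v(\{k\}))_{v\in\mathcal T,\,k\le K}$ whose law is within total variation distance $\varepsilon$ of the posterior.*

*The implied constants are absolute.*

The running time stays polynomial for $C$ as large as $\sqrt{\log n}/(\log\log n)^{3/2}$. Predictive probabilities are ratios of marginal likelihoods, so we obtain them to relative error $\varepsilon$ as well.

In the infinitely deep model, each datum follows an infinite path and is drawn from the limit of the measures along that path.

**Corollary 2.2.** *Consider the infinitely deep model with all concentrations at most $C$, and condition on the paths of the data, which we assume to be distinct. Then Theorem 2.1 holds with $\mathcal T$ obtained by stopping each path at the first node that it occupies alone.*

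*Proof.* Let $v$ be that node. The measures below $v$ affect only one datum, and they form a bounded martingale. The law of this datum given $\theta_v$ is therefore $\theta_v$, as in Lemma 4.1 of Steinhardt and Ghahramani (2012). ∎

## 3 Properties of Hierarchical Dirichlet Processes

In this section we describe the messages and prove two facts about them. The first lets us compress a message, and the second shows that the logarithm of a compressed message is very smooth. We ignore subtrees with no data, since their parameters can be drawn from the prior at the end.

For a nonnegative vector $x$, let $|x|$ be the sum of its coordinates. Fix $\delta\in(0,1/10)$, and put

$$\beta=C(1+\log N),\qquad \tau=4\beta+1+\log(n/\delta),\qquad b=\kappa\, C\log\tau,$$

where $\kappa$ is a sufficiently large absolute constant.

Let $S_v$ be the set of symbols observed in $\mathrm{Subtree}(v)$. Let $P_v(y)$ be the probability of the data in this subtree given that $\theta_v(\{k\})=y_k$ for $k\in S_v$. Let $M_v(x)$ be the same probability given that $\theta_{p(v)}(\{k\})=x_k$. Both are defined on $\mathcal D=\{x\ge0:|x|\le1\}$. If $N_{vk}$ data at $v$ itself equal $k$, then

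$$P_v(y)=\prod_k y_k^{N_{vk}}\prod_{u:\,p(u)=v}M_u(y),\qquad M_v(x)=\mathbb E[P_v(y)\mid x]. \tag{1}$$

For $k\in S_v$, define

$$m_{vk}=N_{vk}+\#\{u:\ p(u)=v,\ k\in S_u\}\ \ge1 .$$

We drop the subscript $v$ when the node is clear. Note that $|m|\le N$.

Let $\mu$ be the measure $dy/\prod_k y_k$ on the simplex $\{y\in\mathbb R_+^S:|y|=1\}$, and let $r_j(t)=\prod_{i=1}^{j-1}(1+ct/i)$. For a vector $j$ of positive integers, put

$$I(j)=\int y^j\,d\mu=\frac{\prod_k\Gamma(j_k)}{\Gamma(|j|)},\qquad W_j(x)=\frac{\prod_k r_{j_k}(x_k)}{r_{|j|}(1)}.$$

The formula for Dirichlet moments then reads

$$\mathbb E[y^j\mid x]=c^{|S|-1}I(j)\,W_j(x)\prod_{k\in S}x_k. \tag{2}$$

If $|j|\le N$, then $e^{-\beta}\le W_j\le e^\beta$ on $\mathcal D$.

We call $j$ *typical* if $m_k\le j_k\le\tau m_k$ for all $k$. The sum of $1/i$ over $a\le i<\tau a$ is at most $1+\log\tau$ for every integer $a\ge1$. Hence, for typical $j$,

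$$\big|\log (W_j/W_m)\big|\le b,\qquad \big|\partial_k\log (W_j/W_m)\big|\le b\qquad\text{on }\mathcal D. \tag{3}$$

A *compressed message* at $v$ is a function

$$\hat M_v(x)=\prod_{k\in S_v}x_k\ \sum_{j}\alpha_j\prod_{k\in S_v}r_{j_k}(x_k).$$

Here $\alpha_j>0$, and $j$ runs over a nonempty list of typical vectors, each with $|j|$ at most the number of data in $\mathrm{Subtree}(v)$.

For the rest of this section, fix $v$ and suppose that each child has a compressed message. Substituting these into (1) gives a polynomial $P(y)=\sum_j a_jy^j$ of degree at most $N$. Its coefficients are nonnegative, and $a_j=0$ unless $j\ge m$. Define

$$Z=\int P\,d\mu,\qquad \pi(j)=a_jI(j)/Z .$$

By (2),

$$\mathbb E[P(y)\mid x]=c^{|S|-1}Z\ \mathbb E_{j\sim\pi}[W_j(x)]\prod_{k\in S}x_k. \tag{4}$$

**Lemma 3.1.** *A sample from $P\,d\mu/Z$ can be converted into a sample from $\pi$ in polynomial time. Under $\pi$, the probability that $j$ is not typical is at most $\delta e^{-2\beta}$.*

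*Proof.* Given $y$, we must draw $j$ with probability $a_jy^j/P(y)$. For each child, choose one term of its message with probability proportional to its value at $y$. In each linear factor $1+c_uy_k/i$ of the chosen terms, choose one of the two summands in the same way. The product of all the choices is a multiple of a monomial $y^j$, and $j$ has the required law.

Given the first round of choices, $j_k-m_k$ is a sum of independent Bernoulli variables. At most $m_k$ children contribute, and each adds at most $\beta$ to the mean. Thus $\mathbb E e^{j_k-m_k}\le e^{2\beta m_k}$, and

$$\mathbb P[j_k>\tau m_k]\le e^{(2\beta+1-\tau)m_k}\le \delta e^{-2\beta}/n .$$

A union bound over $k$ finishes the proof. ∎

The logarithm of a message can have a slope of order $\log N$. Our next lemma shows that almost all of this slope belongs to a fixed linear function. Let $U\subset\mathbb C^S$ be the convex set of points at $\ell_1$ distance less than $1/b$ from $\{x\in\mathbb R_+^S:|x|\le4\}$.

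**Lemma 3.2.** *We can write*

$$\log P(y)=\sum_k m_k\log y_k+\sum_k\Lambda_ky_k+\Psi(y),\qquad \Psi=\sum_{u:\,p(u)=v}\Psi_u,$$

*where $0\le\Lambda_k\le\beta m_k$. Each $\Psi_u$ depends only on the coordinates in $S_u$, is holomorphic on $U$, and satisfies $|\partial_k\Psi_u|\le b$ and $|\partial_k\partial_l\Psi_u|\le b^2$ there. In particular,*

$$|\partial_k\Psi|\le bm_k,\qquad|\partial_k\partial_l\Psi|\le b^2m_k\qquad\text{on }U.$$

*Proof.* Put $\lambda_{uk}=\sum_{i<m_{uk}}c_u/i$, and let $\Lambda_k$ be the sum of $\lambda_{uk}$ over the children with $k\in S_u$. Fix a child $u$ and write $c=c_u$. The decomposition holds with

$$\Psi_u=\log\sum_j\alpha_je^{g_j},\qquad g_j(x)=\sum_{k\in S_u}\big(\log r_{j_k}(x_k)-\lambda_{uk}x_k\big).$$

Differentiating gives

$$\partial_kg_j=\sum_{m_{uk}\le i<j_k}\frac{c}{i+cx_k}-\sum_{i<m_{uk}}\frac{c^2x_k}{i(i+cx_k)}.$$

Let $x\in U$, and let $x'$ be a real point as in the definition of $U$. Since $b\ge2C$, we have $|i+cx_k|\ge(i+cx'_k)/2$ and $|cx_k|\le cx_k'+1/2$.

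The first sum has modulus at most $2C(1+\log\tau)$, because $j$ is typical. The $i$th term of the second sum has modulus at most $2C\min(1/i,5C/i^2)$, so that sum is $O(C\log C)$. Also $|\partial_k^2g_j|\le7C^2$, and the mixed derivatives vanish. As $\tau\ge C$, a large enough $\kappa$ gives

$$|\partial_kg_j|\le b/3,\qquad|\partial_k\partial_lg_j|\le b^2/9 .$$

It follows that $|\mathrm{Im}\,g_j(x)|\le1/3$. The real part of $\sum_j\alpha_je^{g_j}$ is therefore at least $\frac12\sum_j\alpha_j|e^{g_j}|$. So $\Psi_u$ is holomorphic, its first derivatives are at most $2b/3$ in modulus, and its second derivatives are at most $4b^2/9+(2b/3)^2\le b^2$. ∎

## 4 Integrating the Exponential of a Polynomial

Suppose that a polynomial $Q$ in $d$ variables has size $B$ on the cube. A grid for integrating $e^Q$ needs about $B^d$ points. The following lemma replaces this with a fixed power of $B$.

**Lemma 4.1.** *Let $Q$ be a rational polynomial in $d$ variables, of total degree at most $D$, whose coefficients have absolute values summing to at most $B$. Let $\gamma\in(0,1)$ be rational. We can compute $\int_{[-1,1]^d}e^Q$ within a factor $e^{\pm\gamma}$. We can also sample from a density that is within a factor $e^{\pm\gamma}$ of the normalized density $e^Q$ on the cube. The number of bit operations is polynomial in $B$, $(D+2)^d$ and the bit lengths of $Q$ and $\gamma$.*

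*Proof.* The plan is to add a tiny term of higher degree, so that integration by parts leaves only a few independent moments.

Let $E=D+1$ and $\rho=\gamma/(4d)$. For a polynomial $g$, write

$$\langle g\rangle_s=\int_{[-1,1]^d}g(u)\exp\Big(sQ(u)+\rho\sum_iu_i^E\Big)\,du .$$

The desired integral is within a factor $e^{\pm\gamma/4}$ of $\langle1\rangle_1$. Since $1-u_i^2$ vanishes on the faces $u_i=\pm1$, integration by parts gives

$$\langle u_i^{E+1}g\rangle_s=\Big\langle u_i^{E-1}g+\frac{\partial_i[(1-u_i^2)g]+s(1-u_i^2)g\,\partial_iQ}{\rho E}\Big\rangle_s. \tag{5}$$

If $g$ is a monomial, the polynomial on the right has smaller total degree in $u$ than the one on the left.

Call a monomial *basic* if all of its exponents are at most $E$. Let $h(s)$ be the vector of the $(D+2)^d$ moments of basic monomials. Working in order of degree, we use (5) to express the moment of every monomial of degree at most $dE+D$ in terms of $h(s)$. There are $(D+2)^{O(d)}$ such monomials. The coefficients are rational polynomials in $s$, and they have polynomial degree and bit length because the recursion has depth at most $dE+D$.

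Now $\frac d{ds}\langle g\rangle_s=\langle Qg\rangle_s$. We thus obtain rational matrices $A_l$ with $h'(s)=\sum_lA_ls^l\,h(s)$. The Taylor coefficients of the entire function $h$ satisfy

$$(i+1)h_{i+1}=\sum_{l\le i}A_lh_{i-l}. \tag{6}$$

The entry of $h_i$ for the constant monomial is $\langle Q^i\rangle_0/i!$, which is at most $B^i\langle1\rangle_0/i!$ in absolute value. These entries sum to $\langle1\rangle_1\ge e^{-B}\langle1\rangle_0$. So the first $O(B+\log(1/\gamma)+1)$ of them give relative error $\gamma/8$.

Using (6) in exact arithmetic, we write this partial sum as a linear combination of the entries of $h_0$, with rational coefficients of polynomial bit length. Each entry of $h_0$ is a product of integrals $\int_{-1}^1t^ae^{\rho t^E}dt$. Power series give these to any polynomial number of bits, which proves the first claim.

To sample, we bisect the cube repeatedly, cycling through the coordinates and choosing each half in proportion to its computed integral. Restricting $Q$ to a sub-box and rescaling to the cube does not increase the sum of the absolute coefficients. After $O(d\log(2+BD/\gamma))$ steps, $Q$ varies by at most $\gamma/2$ on the current box, and we return a uniform point from it. It suffices to compute the integrals with error $\gamma/4$ divided by the number of steps. ∎

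## 5 Inference at a Single Node

We keep the notation of Section 3, and assume that the list in each child's message has length at most $R$.

**Proposition 5.1.** *Let $\gamma\in(0,1/10)$. We can estimate $Z$ within a factor $e^{\pm\gamma}$ with probability at least $1-\gamma$, and we can sample within total variation distance $\gamma$ of $P\,d\mu/Z$. The time needed is*

$$(nR/\gamma)^{O(1)}\big(b\log(n/\gamma)\big)^{O(b^2)}.$$

We prove this by building an envelope for rejection sampling. At no point do we need the density to be log-concave.

### Heavy and Light Symbols

Let $A=\lceil64b^2\rceil$ and $d=2A$. The *heavy* set $H$ consists of the $d$ symbols with the largest values of $\Lambda_k+Am_k$, or of all symbols if $|S|\le d$. The remaining symbols form the *light* set $L$. We write $y=(w,y_L)$, where $w$ holds the heavy coordinates.

If $L\neq\emptyset$, define

$$\zeta=\max_{k\in L}(\Lambda_k+Am_k),\qquad \xi^0_k(z)=\frac{m_k}{z-\Lambda_k}\quad(k\in L),$$

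and let $z_0$ be the least $z\ge\zeta$ with $|\xi^0(z)|\le2$. For $z\ge z_0$ we then have $\xi^0_k\le1/A$ and $|\xi^0|\le2$. If $L=\emptyset$, put $z_0=0$ and treat all vectors indexed by $L$ as empty.

The variable $z$ is a Lagrange multiplier for the constraint $|y|=1$. We first find the corresponding stationary point in the light coordinates. Let $U_H\subset\mathbb C^H$ be the set of points at $\ell_1$ distance less than $1/(2b)$ from $\{w\ge0:|w|\le1\}$.

**Lemma 5.2.** *For $z\ge z_0$ and $w\in U_H$, the equations*

$$\frac{m_k}{\xi_k}=z-\Lambda_k-\partial_k\Psi(w,\xi),\qquad k\in L, \tag{7}$$

*have a unique solution $\xi(w,z)$ with $|\xi_k-\xi_k^0|\le(2b/A)\xi^0_k$ for all $k$. It is holomorphic in $w$, real for real $w$, and 1-Lipschitz in $z$ for the $\ell_1$ norm. It can be computed by an iteration that converges geometrically.*

*Proof.* On the stated polydisc, $\|\xi-\xi^0\|_1\le4b/A\le1/(16b)$, so $(w,\xi)\in U$. The equations say that $\xi$ is a fixed point of the map

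$$F_k(\xi)=\frac{\xi_k^0}{1-\xi_k^0\,\partial_k\Psi(w,\xi)/m_k}.$$

The denominator is within $b/A$ of 1, so $F$ maps the polydisc into itself. For each $l$,

$$\sum_k|\partial_lF_k|=\sum_k\frac{|F_k|^2}{m_k}|\partial_k\partial_l\Psi|\le4b^2\sum_k(\xi^0_k)^2\le\frac{8b^2}A\le\frac18 .$$

Hence $F$ is a contraction in $\ell_1$. Its iterates from $\xi^0$ are holomorphic in $w$, are real for real $w$, and converge uniformly. Finally, differentiating the fixed point equation gives $\|\partial_z\xi\|_1\le\frac87\sum_k|\xi_k|^2/m_k\le1$. ∎

For real positive $w\in U_H$ we have $|w|\le1.1$, $|\xi|\le2.1$ and $\xi_k\le2/A$. Define

$$\Delta(w,z)=1-\sum_{k\in H}w_k-\sum_{k\in L}\xi_k,\qquad \psi(w,z)=\log P(w,\xi)+z\Delta(w,z).$$

### Bounding the Light Coordinates

We next trap the light coordinates between two product measures whose masses are comparable, however many light symbols there are. Let $\varphi(t)=t-1-\log t$, and let

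$$J(a)=\int_0^\infty e^{-a\varphi(t)}\,\frac{dt}t=\Gamma(a)e^aa^{-a}.$$

Then $e^{-a\varphi(y/\xi)}/(yJ(a))$ is the gamma density with shape $a$ and mean $\xi$.

**Lemma 5.3.** *Let $z\ge z_0$, let $w\in U_H$ be real and positive, and put $m_k^\pm=m_k(1\pm5b^2\xi_k)$. If $y=(w,y_L)$ is positive and $|y_L|\le2.5$, then*

$$-\sum_{k\in L}m_k^+\varphi\Big(\frac{y_k}{\xi_k}\Big)\le\log P(y)+z(1-|y|)-\psi(w,z)\le-\sum_{k\in L}m_k^-\varphi\Big(\frac{y_k}{\xi_k}\Big). \tag{8}$$

*Furthermore, $\prod_{k\in L}J(m_k^-)/J(m_k^+)\le e^{32b^2}$.*

*Proof.* By Lemma 3.2 and (7), the middle expression in (8) equals

$$-\sum_{k\in L}m_k\varphi(y_k/\xi_k)+\Big[\Psi(w,y_L)-\Psi(w,\xi)-\sum_{k\in L}\partial_k\Psi(w,\xi)(y_k-\xi_k)\Big].$$

Applying Taylor's theorem to each $\Psi_u$ shows that the bracket has absolute value at most

$$\frac{b^2}2\sum_u\Big(\sum_{k\in S_u\cap L}|y_k-\xi_k|\Big)^2 .$$

We have $\varphi(t)\ge(t-1)^2/(2(1+t))$. By the Cauchy–Schwarz inequality,

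$$\Big(\sum_{k\in S_u\cap L}|y_k-\xi_k|\Big)^2\le2\,(|\xi|+|y_L|)\sum_{k\in S_u\cap L}\xi_k\varphi(y_k/\xi_k).$$

Here $|\xi|+|y_L|\le5$, and each $k$ lies in at most $m_k$ of the sets $S_u$. So the bracket is at most $5b^2\sum_km_k\xi_k\varphi(y_k/\xi_k)$ in absolute value, which is (8).

The function $aJ(a)$ is increasing, since $\Gamma'(a+1)/\Gamma(a+1)>\log a$. As $5b^2\xi_k<1/2$, we get

$$J(m_k^-)/J(m_k^+)\le m_k^+/m_k^-\le e^{15b^2\xi_k}.$$

Multiplying over $k$ and using $|\xi|\le2.1$ proves the last claim. ∎

### Choosing the Multiplier

For a given $w$, we would like to choose $z$ so that $\Delta(w,z)=0$. This may be impossible, because we need $z\ge\zeta$. The next lemma is the reason that we can safely use $z=\zeta$ in that case. Write $Z(s)=\int P(sy)\,d\mu(y)$, so that $Z=Z(1)$.

**Lemma 5.4.** *If $L\ne\emptyset$, then $Z(s)e^{\zeta(1-s)}\le N^2Z$ for $0<s\le1$.*

*Proof.* Let $f(y)=P(y)/\prod_ky_k$, which is a polynomial, and put

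$$V(s)=\int_{|y|=s}f(y)\sum_{k\in H}\frac{y_k}{m_k}.$$

The integral uses Lebesgue measure on all coordinates but one.

We have $\int_{|y|=s}f=Z(s)/s$. Under the normalized measure, $y/s$ is a mixture of $\mathrm{Dirichlet}(j)$ laws with $j\ge1$ and $|j|\le N$. Each of its coordinates therefore has mean at least $1/N$. Hence $Z(s)/N^2\le V(s)\le Z(s)$.

Since $y_kf$ vanishes at $y_k=0$, the derivative of $\int_{|y|=s}y_kf$ is $\int_{|y|=s}\partial_k(y_kf)$. By Lemma 3.2,

$$V'(s)=\int_{|y|=s}f(y)\sum_{k\in H}\Big(1+\frac{y_k(\Lambda_k+\partial_k\Psi)}{m_k}\Big).$$

For heavy $k$ we have $\Lambda_k\ge\zeta-Am_k$. The inner sum is thus at least

$$d-(A+b)s+\zeta\sum_{k\in H}y_k/m_k .$$

As $d\ge A+b$, we conclude that $V'\ge\zeta V$ on $(0,1]$. Integrating from $s$ to 1 proves the lemma. ∎

### Building the Envelope

Put

$$\eta=\frac{\gamma}{100N^2},\qquad z_1=(\beta+A)N+\frac{4N}\eta,\qquad\sigma=\frac1{z_1}.$$

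We thicken the simplex to the set $Y$ of points $y$ with $1-\sigma\le|y|\le1+\sigma$ and with $y_k\ge\eta$ for all $k$. Our target is the unnormalized density

$$f_Y(y)=\mathbf 1_Y(y)\,P(y/|y|)\Big/\prod_ky_k .$$

Under a $\mathrm{Dirichlet}(j)$ law with $j\ge1$ and $|j|\le N$, each coordinate is below $2\eta$ with probability at most $2N\eta$. The restriction $y_k\ge\eta$ therefore removes at most a fraction $\gamma/50$ of the mass. Up to this error, $\int f_Y$ equals $Z\log\frac{1+\sigma}{1-\sigma}$, and $y/|y|$ has law $P\,d\mu/Z$. Also $P(y/|y|)\le eP(y)$ on $Y$, because $P$ has nonnegative coefficients and degree at most $N$.

Cut each heavy coordinate at the points $\eta(1+1/(16bd))^i$, $i\ge0$. Keep the resulting boxes whose lower corner $w^0$ has $|w^0|\le1+\sigma$. These boxes lie in $U_H$ and cover the heavy coordinates of $Y$. There are $(b\log(n/\gamma))^{O(b^2)}$ of them.

Next, let $\mathcal I$ consist of the following pairs $(z,t)$:

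- the pairs $(z,0)$, with $z$ in a grid of mesh $\sigma$ in $[z_0,z_1]$;
- if $z_0=\zeta$, the pairs $(\zeta,t)$, with $t$ in a grid of mesh $\sigma$ in $[0,1]$.

If $L=\emptyset$, we use only the pair $(0,0)$. In every case $|\mathcal I|=O(\sigma^{-2})$.

For each pair, and for $w$ in one of the boxes, define

$$Q_{z,t}(w)=\psi(w,z)-\frac{(\Delta(w,z)-t)^2}{\sigma^2}-\sum_{k\in H}\log w_k,$$

$$q_{z,t}(y)=J_*\,e^{Q_{z,t}(w)}\prod_{k\in L}\frac{e^{-m_k^-\varphi(y_k/\xi_k)}}{y_kJ(m_k^-)},\qquad J_*=e^{32b^2}\prod_{k\in L}J(m_k).$$

Set $q_{z,t}=0$ for other $w$. Under $q_{z,t}$, the light coordinates are independent gamma variables given $w$. Since $J$ is decreasing, Lemma 5.3 gives

$$\prod_{k\in L}J(m_k^-)\le J_*\le e^{64b^2}\prod_{k\in L}J(m_k^+). \tag{9}$$

**Lemma 5.5.** *We have $f_Y\le e^3\sum_{\mathcal I}q_{z,t}$. For each pair, $\int q_{z,t}=O(e^{64b^2}N^2Z/\eta)$.*

*Proof.* Let $y=(w,y_L)\in Y$. We claim that some pair satisfies $|\Delta(w,z)-t|\le\sigma$. This is immediate if $L=\emptyset$.

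Otherwise $1-|w|\ge\eta-\sigma$ and $|\xi(w,z_1)|\le\eta/2$, so $\Delta(w,z_1)>0$. If $\Delta(w,z_0)\le0$, then $\Delta(w,\cdot)$ has a root in $[z_0,z_1]$, and the nearest grid point works by Lemma 5.2. If $\Delta(w,z_0)>0$, then $|\xi(w,z_0)|<1$, so $|\xi^0(z_0)|<2$. This forces $z_0=\zeta$, and a pair of the second kind works.

For this pair, we use the upper bound in (8), the first inequality in (9), and $z\sigma\le1$. They give $P(y)/\prod_ky_k\le e^2q_{z,t}(y)$, which proves the first claim.

For the second claim, fix $w$ and let $\Omega$ be the set of positive $y_L$ whose sum is within $\sigma$ of $|\xi|$. Consider independent gamma variables with shapes $m_k^+\ge1$ and means $\xi_k$. Their sum is log-concave, with mean $|\xi|$ and variance at most 1. A log-concave density with mean 0 and variance 1 is at least $1/16$ on $[-1/9,1/9]$ (Lovász and Vempala, 2007, Section 5). So these variables lie in $\Omega$ with probability at least $\sigma/8$. This is trivially true if $L=\emptyset$.

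On $\Omega$, the quantity $1-|y|$ is within $\sigma$ of $\Delta$, so $(\Delta-t)^2\ge\frac12(1-|y|-t)^2-\sigma^2$. The lower bound in (8) and the second inequality in (9) now give

$$J_*e^{Q_{z,t}(w)}\le\frac{8e^{64b^2+1}}\sigma\int_\Omega P(y)\exp\Big(z(1-|y|)-\frac{(1-|y|-t)^2}{2\sigma^2}\Big)\frac{dy_L}{\prod_{k\in S}y_k}.$$

Integrating over $w$ and putting $s=|y|\ge\eta$, we obtain

$$\int q_{z,t}\le\frac{8e^{64b^2+1}}{\sigma\eta}\int_0^\infty Z(s)e^{z(1-s)}e^{-(1-s-t)^2/(2\sigma^2)}\,ds. \tag{10}$$

We claim that $Z(s)e^{z(1-s)}\le N^2Ze^{|1-s-t|/\sigma}$. There are three cases.

- If $s\ge1$, use $Z(s)\le s^NZ$ and $N\le1/\sigma$.
- If $s<1$ and $t=0$, use $Z(s)\le Z$ and $z\le1/\sigma$.
- If $s<1$ and $t>0$, then $z=\zeta$ and Lemma 5.4 applies.

The integral in (10) is therefore $O(\sigma N^2Z)$, as required. ∎

### Sampling from the Envelope

*Proof of Proposition 5.1.* Fix a pair and a box, and parametrize the box affinely by $u\in[-1,1]^H$. For complex $u$ with $|u_k|\le2d$, we have $|w_k-w_k^0|\le w_k^0/(8b)$, and so $w\in U_H$. By Lemmas 3.2 and 5.2, $Q_{z,t}$ is holomorphic on this polydisc. Each of $w_k/w^0_k$ and $\xi_k/\xi^0_k$ stays within $1/2$ of 1, and $\Delta$ stays bounded. Hence $Q_{z,t}$ differs from its value at $u=0$ by at most $B=O(\sigma^{-2})$.

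By Cauchy's estimate, a Taylor coefficient of degree $i\ge1$ is at most $B(2d)^{-i}$ in absolute value. There are at most $d^i$ such coefficients, so their absolute values sum to at most $B2^{-i}$. Take $D=\lceil\log_2(8B)\rceil$. The coefficients of degree above $D$ then have total absolute value at most $1/8$.

To find the other coefficients, we evaluate $Q_{z,t}$ at the points whose coordinates are $(D+1)$th roots of unity, and take a discrete Fourier transform. The total aliasing error is at most $1/8$. After rounding, we have a rational polynomial of total degree at most $D$ that is within 1 of $Q_{z,t}$ on the box. Its nonconstant coefficients have total absolute value $O(B)$.

Let $\tilde q$ be $\sum_{\mathcal I}q_{z,t}$ with these polynomials in place of the $Q_{z,t}$. We can evaluate $\tilde q$ at any point. After factoring out the constant terms, Lemma 4.1 gives the mass of each pair and box within a factor $e^{\pm\gamma/100}$. We can also sample from the normalized $\tilde q$, up to a factor $e^{\pm\gamma/20}$ in the density: choose a pair and a box, draw $w$ by Lemma 4.1, and then draw the light gamma variables.

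By Lemma 5.5, $f_Y\le e^4\tilde q$. We accept a draw $y$ with probability $f_Y(y)/(e^5\tilde q(y))$. The spare factor of $e$ absorbs the exponentially small error from stopping the iteration in Lemma 5.2. By the second part of Lemma 5.5, the acceptance probability is at least

$$p_0=e^{-64b^2}(\gamma/(nb))^{O(1)}.$$

We make $O(p_0^{-1}\gamma^{-2}\log(1/\gamma))$ trials. The first accepted point, divided by its sum, is the required sample. By a Chernoff bound, the acceptance frequency times $e^5\int\tilde q$ estimates $\int f_Y$, and hence $Z$, to the required accuracy.

The number of boxes and the factor $(D+2)^{O(d)}$ are both $(b\log(n/\gamma))^{O(b^2)}$. So is $e^{64b^2}$. All other costs are polynomial in $n$, $R$, $b$ and $1/\gamma$. ∎

## 6 Inference on the Whole Tree

We now prove Theorem 2.1. Take $\delta$ to be a small constant multiple of $\varepsilon/n^2$.

### Passing Messages Upward

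Suppose that the children of $v$ have compressed messages. We apply Proposition 5.1 with $\gamma=\delta/R$, where

$$R=O\big(n\,e^{4b}\delta^{-2}\log(ne^b/\delta)\big)$$

is the same at every node. This gives an estimate $\hat Z$ and, by Lemma 3.1, independent vectors $j^1,\dots,j^R$. Except with probability $\delta$, these can be coupled to equal exact samples from $\pi$. Guided by (4), we set

$$\hat M_v(x)=c^{|S|-1}\hat Z\ \prod_{k\in S}x_k\ \cdot\frac1R\sum_{i:\ j^i\text{ typical}}W_{j^i}(x).$$

This has the form of a compressed message.

We claim that, with probability $1-O(\delta)$, it is within a factor $e^{\pm O(\delta)}$ of $\mathbb E[P(y)\mid x]$ for all $x\in\mathcal D$. First, $e^{-\beta}\le W_j\le e^\beta$. By Lemma 3.1, discarding the atypical vectors therefore changes $\mathbb E_\pi W_j(x)$ by a relative amount of at most $\delta$.

Next, by (3), the function $\mathbf 1\{j\text{ typical}\}\,W_j(x)/W_m(x)$ takes values in $[0,e^b]$, is $be^b$-Lipschitz in $\ell_1$, and has mean at least $e^{-b}/2$. The set $\mathcal D$ has an $\ell_1$ net of radius $\delta e^{-2b}/b$ with $\exp(O(n\log(ne^b/\delta)))$ points. Hoeffding's inequality and a union bound over this net show that the empirical mean has error $O(\delta e^{-b})$ throughout $\mathcal D$, except with probability $\delta$. This proves the claim.

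Now suppose that $\hat M_u$ is within a factor $e^{\pm\varepsilon_u}$ of $M_u$ on $\mathcal D$ for each child $u$. Then $P$ is within a factor $e^{\pm\sum_u\varepsilon_u}$ of $P_v$. Taking an expectation preserves this bound, so

$$\varepsilon_v\le\sum_u\varepsilon_u+O(\delta).$$

With probability $1-O(n\delta)$, every message in the tree is therefore correct within a factor $e^{\pm O(n\delta)}$.

If the symbols have positive base masses, the marginal likelihood is $M_{\mathrm{root}}$ evaluated at those masses. If $G_0$ is non-atomic, Ewens' formula replaces (2) at the root by $c^{K-1}I(j)W_j(0)$. The marginal likelihood is then the value at $x=0$ of the polynomial $M_{\mathrm{root}}(x)/\prod_kx_k$, and our bound extends to this point by continuity. This proves the accuracy claimed in part 1.

### Sampling Parameters Downward

Given $\theta_{p(v)}$ and the data, the law of $\theta_v$ is $\mathrm{DP}(c_v\theta_{p(v)})$ reweighted by $P_v$. Replacing $P_v$ by the polynomial $P$ from the upward pass changes this law by $O(n\delta)$ in total variation.

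Reweighting a Dirichlet process by $y^j$ adds an atom of mass $j_k$ at each symbol $k$ to its parameter measure. By (2), the law reweighted by $P$ is a mixture of these updated processes, with weights proportional to $\pi(j)W_j(x)$, where $x_k=\theta_{p(v)}(\{k\})$. For a non-atomic base measure, the same description holds at the root with $x=0$.

To sample this mixture, we draw $j$ from $\pi$ as before. We reject it if it is atypical, and otherwise accept it with probability $e^{-b}W_j(x)/W_m(x)$. By (3), each trial succeeds with probability at least $e^{-2b}/2$, so $R$ trials suffice except with probability $\delta$. We then draw the masses of the $K$ symbols from the updated Dirichlet law. Working down from the root, the total error is $O(n^2\delta)$, which proves the accuracy claimed in part 2.

Note that $x$ enters the choice of $j$ only through the Lipschitz function $W_j/W_m$. Extremely small parameter values therefore need no censoring.

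### Running Time

We call Proposition 5.1 $O(nR)$ times. We have $\tau=O(C\log(n/\varepsilon))$ and $b\log(n/\gamma)=\tau^{O(1)}$. The total time is thus

$$(n/\varepsilon)^{O(1)}\exp\big(O(C^2\log^3\tau)\big).$$

Write $\ell=\log(n/\varepsilon)$. If $\ell\le C^4$, then $\log\tau=O(\log C)$. Otherwise $C^2\log^3\tau=O(\sqrt\ell\log^3\ell)=O(\ell)$, and the exponential factor is polynomial in $n/\varepsilon$. In both cases we get the bound in Theorem 2.1. ∎

## 7 Discussion

On a given tree with bounded concentration, depth is no obstacle to accurate inference in a Dirichlet hierarchy, and neither are wide branching or a large alphabet. The rapid collapse found by Steinhardt and Ghahramani remains a reason to question the prior as a model, but it does not prevent us from computing its posterior.

The theorem has limits. It takes the tree as given, so it does not sample the nested Chinese restaurant process itself. It assumes that draws from the $\theta_v$ are observed directly, which excludes mixture models with hidden assignments. It gives no polynomial bound when the concentrations grow like a power of $n$, and we do not claim that the dependence on $C$ is optimal. Finally, the constants are far too large for practical use. It would be valuable to know whether the compressed messages of Section 6, combined with a simpler sampler at each node, can keep a guarantee of this kind at a practical cost.

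## References

A. A. Amini, M. Paez, L. Lin and Z. S. Razaee. Exact slice sampler for hierarchical Dirichlet processes. arXiv:1903.08829, 2019.

S. Bacallado, S. Favaro, S. Power and L. Trippa. Perfect sampling of the posterior in the hierarchical Pitman–Yor process. *Bayesian Analysis*, 2022.

D. M. Blei, T. L. Griffiths and M. I. Jordan. The nested Chinese restaurant process and Bayesian nonparametric inference of topic hierarchies. *Journal of the ACM*, 2010.

F. Camerlenghi, A. Lijoi, P. Orbanz and I. Prünster. Distribution theory for hierarchical processes. *Annals of Statistics*, 2019.

M. Catalano and C. Del Sole. Hierarchical random measures without tables. arXiv:2505.02653, 2025.

S. Das, Y. Niu, Y. Ni, B. K. Mallick and D. Pati. Blocked Gibbs sampler for hierarchical Dirichlet processes. *Journal of Computational and Graphical Statistics*, 2025.

A. Ihler and D. McAllester. Particle belief propagation. *AISTATS*, 2009.

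F. Koehler, H. Lee and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. *COLT*, 2022.

F. Lindsten, A. M. Johansen, C. A. Naesseth, B. Kirkpatrick, T. B. Schön, J. A. D. Aston and A. Bouchard-Côté. Divide-and-conquer with sequential Monte Carlo. *Journal of Computational and Graphical Statistics*, 2017.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 2007.

D. J. C. MacKay and L. C. B. Peto. A hierarchical Dirichlet language model. *Natural Language Engineering*, 1995.

H. Nakayama, K. Nishiyama, M. Noro, K. Ohara, T. Sei, N. Takayama and A. Takemura. Holonomic gradient descent and its application to the Fisher–Bingham integral. *Advances in Applied Mathematics*, 2011.

J. Steinhardt and Z. Ghahramani. Flexible martingale priors for deep hierarchies. *AISTATS*, 2012.

Y. W. Teh, M. I. Jordan, M. J. Beal and D. M. Blei. Hierarchical Dirichlet processes. *Journal of the American Statistical Association*, 2006.

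C. Wang and D. M. Blei. A split-merge MCMC algorithm for the hierarchical Dirichlet process. arXiv:1201.1657, 2012.
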